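# Prior-Free Inference of Regular Modular Networks from Two Noisy Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as OTTER estimate a bipartite gene regulatory network $W$ from noisy versions of its projections $WW^T$ and $W^TW$. Even exact projections have exponentially many factorizations, so these methods rely on an initial guess of the network. We show that modular structure can replace this guess. We consider random $n\times m$ networks with $n/m\to\alpha\in(0,1)$ and a fixed number of modules of equal size. The entries are independent, centered, and Gaussian or suitably bounded. Their variances are positive, depend only on the modules, and have constant row and column sums. If the variances are not all equal and the model is known, one eigenvector of a reweighted graph matching objective recovers $W$ up to sign, to any fixed accuracy, under arbitrary noise whose operator norm is a small constant. The result extends to dense binary stochastic block models with such variances, an invertible matrix of edge probabilities, and density other than $1/2$, even when the module memberships are unknown. For Gaussian weights, the tolerable worst-case noise is $\delta^2$ up to powers of $\log(1/\delta)$, where $\delta$ measures the contrast between modules.

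## 1 Introduction

A gene regulatory network records which transcription factors (TFs) act on which genes. Its links are expensive to measure. Relations within each class of nodes, namely protein interactions $P$ and gene co-expression $C$, are much easier to obtain, and PANDA [11] and OTTER [20] infer the network from them. OTTER describes the network by a matrix $W\in\mathbb R^{n\times m}$ with $P\approx WW^T$ and $C\approx W^TW$.

This approach meets two obstacles. First, each of the $n$ terms in the singular value decomposition of $W$ can change sign without affecting $P$ or $C$. Weighill et al. [20] therefore select a solution using an initial guess $W_0$. Second, their recovery guarantee assumes that $P$ and $C$ are exact. Noise of constant size mixes order $n$ neighboring singular vectors, so the $n$ unknown signs become order $n^2$ unknown rotation parameters.

We show that both obstacles can be overcome, without $W_0$, for random networks with regular modules. Knowing the modules says nothing about the sign of any single centered entry. Nevertheless, an arbitrarily weak fixed contrast between the variances of the modules singles out $\pm W$ among all approximate factorizations.

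**Contributions** All results concern the model of Sec. 2, with a fixed number of equal modules and a regular variance profile. 1) We prove that a spectral method recovers $\pm W$ to any fixed accuracy under adversarial noise of small constant size, whenever the profile is not constant. 2) Under two further nondegeneracy conditions, we recover all but a small fraction of the entries of a dense binary network in polynomial time, without knowing its modules. 3) For Gaussian weights, we prove a converse that matches the tolerated noise up to a polylogarithmic factor in the contrast. In particular, without contrast no estimator can withstand worst-case noise of any constant size.

**Related work** The closest work is [20], which characterizes the solutions of OTTER and analyzes its spectral method for exact $P,C$ and noisy $W_0$. Reconstruction of binary matrices from both projections by choosing singular vector signs was proposed in [7, 8], and [13] studies matrices whose exact projections coincide. We know of no earlier guarantee for dense networks that tolerates constant noise without a prior. From a single projection, sparse hypergraphs can be reconstructed [5], while dense factorization of extensive rank appears to be computationally hard [2].

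Our proof uses strong convergence of Gaussian matrices [10, 14], operator-valued semicircular systems [19], and spectrum universality [4]. The spectral gap we find resembles that of a quantum expander [12], and the nets graded by rank follow the spirit of Pisier's work on such expanders [18]. The additional difficulty here is that the space of near-solutions depends on $W$ itself. We handle it by resampling singular vectors within spectral windows and changing measure one low-rank subspace at a time.

## 2 Theoretical framework

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Fix $k\ge2$ and $\alpha,\beta\in(0,1)$. There are $n$ TFs and $m$ genes, with $n\to\infty$ and $n/m\to\alpha$. Each side is divided into $k$ modules of equal size, and $t(i),t(a)\in[k]$ are the modules of TF $i$ and gene $a$.

A *regular profile* is a fixed $k\times k$ matrix $S$ with entries at least $\beta$, in which every row and every column has mean $1$. The network $W$ has independent centered entries with
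$$\mathbb E W_{ia}^2=S_{t(i)t(a)}/m .$$
We assume that the entries are either all Gaussian, or all bounded in absolute value by a deterministic $o(\log^{-2}n)$. This includes sparse signed networks of average degree $\gg\log^4 n$.

The *contrast* $\delta$ is the second largest singular value of $S/k$. It vanishes exactly when $S$ is constant. Also $\delta\le1-\beta$, because $(S-\beta\mathbf 1\mathbf 1^T)/k$ is nonnegative with row and column sums $1-\beta$.

We observe symmetric matrices $P,C$ with
$$\|P-WW^T\|_{op}\le\sigma,\qquad \|C-W^TW\|_{op}\le\sigma. \tag{1}$$
The noise may depend on $W$ arbitrarily. With high probability (w.h.p.), (1) covers the synthetic model $P=(W+N_p)(W+N_p)^T$, $C=(W+N_c)^T(W+N_c)$ of [20], if the Gaussian noise entries are a small constant factor smaller than those of $W$.

Throughout, $\lesssim$ hides constants that depend only on $\alpha,\beta,k$, and $o(1)$ denotes convergence to zero in probability.

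### 2.1 A spectral method without a prior

A *score* is a vector in $\mathbb R^k$ with mean $0$ and mean square $1$. For scores $x,y$, put $D_x=\operatorname{diag}(x_{t(i)})$ and $D_y=\operatorname{diag}(y_{t(a)})$. The pair is *optimal* if $x^TSy/k^2=\delta$. Such a pair is given by singular vectors of $S$. Our estimator is
$$\widehat W\in\operatorname*{argmin}_{\|X\|^2=n}\ \kappa\|PX-XC\|^2-\langle X,D_xXD_y\rangle . \tag{2}$$
It is an extreme eigenvector of a symmetric $nm\times nm$ matrix.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c=c(\epsilon,\alpha,\beta,k)>0$ with the following property. Let $\delta>0$, let $(x,y)$ be optimal, and set*
$$\eta=\frac{c\,\delta^2}{\log^8(2/\delta)},\qquad \kappa=\frac{2\epsilon\delta}{\eta^2}. \tag{3}$$
*Then w.h.p., simultaneously for all $P,C$ satisfying (1) with $\sigma\le\eta$,*
$$\min_\pm\|\widehat W\pm W\|^2\le\frac{35\epsilon}{\beta}\|W\|^2 .$$

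The noise level $\eta$ does not depend on $n$. The reason for recovery is that $\langle W,D_xWD_y\rangle\approx\delta\|W\|^2$, whereas near-solutions of $PX=XC$ orthogonal to $W$ reach only about $\delta^3$. The next proposition makes this uniform over all matrices.

**Proposition 2.** *For every $\epsilon\in(0,1)$ there is $c=c(\epsilon,\alpha,\beta,k)>0$ such that, for $\delta>0$, $\eta$ as in (3), and any fixed scores $x,y$, w.h.p. all $X\in\mathbb R^{n\times m}$ satisfy*
$$\langle X,D_xXD_y\rangle\le\delta^3\|X\|^2+\frac{\delta-\delta^3}{n}\langle X,W\rangle^2+\epsilon\delta\Big(\|X\|^2+\frac{\|WW^TX-XW^TW\|^2}{\eta^2}\Big). \tag{4}$$
*Let $Q,Q'$ be the projections orthogonal to the indicator vectors of the TF modules and gene modules. Then (4) also holds with $QWQ'$ in place of $W$, for all $X=QXQ'$.*

All proofs are in the supplement.

### 2.2 Binary networks with unknown modules

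For a binary network the modules can be read off the projections, and the global sign is fixed by the edge density.

**Theorem 3.** *Let $\Theta\in(0,1)^{k\times k}$ be invertible, with mean entry different from $1/2$. Assume that the matrix with entries $\Theta_{tt'}(1-\Theta_{tt'})$ is not constant and has equal row sums and equal column sums. Let $Y_{ia}\sim\operatorname{Ber}(\Theta_{t(i)t(a)})$ be independent. For every $\epsilon>0$ there are $\sigma>0$ and a polynomial-time algorithm, both depending only on $\epsilon,\alpha,\Theta$, such that w.h.p. the following holds. Given only*
$$P=(Y+N_p)(Y+N_p)^T+\Delta_p,\qquad C=(Y+N_c)^T(Y+N_c)+\Delta_c,$$
*for arbitrary $N_p,N_c$ of operator norm at most $\sigma\sqrt m$ and arbitrary symmetric $\Delta_p,\Delta_c$ of operator norm at most $\sigma m$, the algorithm returns a binary matrix that differs from $Y$ in at most $\epsilon nm$ entries.*

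An example is the planted partition model with edge probability $p$ within modules and $q$ between them, for any $0<q<p<1/2$. The theorem recovers the individual links, which is much more than recovering the modules.

### 2.3 Limits of recovery

**Theorem 4.** *Let $W$ be Gaussian, $\delta\ge0$ and $\sigma\in(0,1]$. Let $C=W^TW$, and obtain $P$ from $WW^T$ by rounding each eigenvalue down to a multiple of $\sigma$. Then (1) holds, and every nonzero estimator $\widehat W(P,C)$, even one that knows $S$ and the modules, satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\,\frac{\langle\widehat W,W\rangle^2}{\|\widehat W\|^2\|W\|^2}\lesssim\frac{\delta}{\sqrt\sigma}.$$

Thus, for Gaussian weights and worst-case noise, accurate recovery is efficient when $\sigma\ll\delta^2/\log^8(2/\delta)$, and any estimate is nearly orthogonal to $W$ when $\sigma\gg\delta^2$.

## 3 Relation to inexact graph matching

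Weighill et al. [20] also consider the relaxed quadratic assignment objective $\|PX-XC\|^2+\gamma\|X\|^2$. Objective (2) restricts it to a sphere and replaces the ridge penalty by $\sum_{i,a}\gamma_{ia}X_{ia}^2$, where $\gamma_{ia}=\gamma-x_{t(i)}y_{t(a)}/\kappa$. Theorems 1 and 4 show that it is this dependence of the penalty on the modules that removes the need for a prior.

When the unknown is a permutation matching two Gaussian matrices, the guarantees for quadratic relaxations require vanishing noise. The level is $O(1/\log n)$ for GRAMPA [9] and about $n^{-1/2}$ for the Birkhoff relaxation [16]. Constant noise has been reached in graph matching by iterative and tree-counting algorithms [6, 15]. Our unknown is a network with independent entries, so the problems differ, but here the quadratic relaxation itself tolerates constant noise.

## 4 Discussion

For networks with regular modules and nonzero contrast, the many solutions of OTTER are not an obstruction to inference. Two noisy projections determine the network approximately, and a spectral method finds it. The results are asymptotic, the constants are not optimized, and we have not tested the method on biological data.

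Three questions remain. The first is to treat irregular profiles. Some condition is needed: if $1/S_{tt'}=f_t+f'_{t'}$, the Gaussian density depends only on the diagonals of $WW^T$ and $W^TW$, so all $2^n$ sign choices are equally likely. The second is the threshold for independent noise, to which our converse does not apply. The third is whether binary networks without modules can be recovered efficiently at constant noise.

---

# Supplement

## A Spectral data of a Gaussian network

In Secs. A and B, $W$ is Gaussian. Write $W=U\Sigma V^T$ with $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_n)$ and $V\in\mathbb R^{m\times n}$.

Put $g_{ia}=1/S_{t(i)t(a)}-1$. Since $|S_{tt'}-1|\le k\delta$, we have $|g_{ia}|\lesssim\delta$. As $g$ is constant on $k^2$ blocks, the entrywise product satisfies $\|g\circ X\|_{op}\lesssim\delta\|X\|_{op}$. Let $\mathbb Q$ be the law with independent $\mathcal N(0,1/m)$ entries. The density of $W$ with respect to $\mathbb Q$ is proportional to
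$$\exp\big(-\tfrac m2\langle W,g\circ W\rangle\big). \tag{5}$$

**The limiting operators.** Let $t_0,t_1,\dots$ be the Markov chain on the $2k$ modules that starts uniformly and moves between a TF module $t$ and a gene module $t'$, in either direction, with probability $S_{tt'}/k$. On the Hilbert space $\bigoplus_{j\ge0}L^2(t_0,\dots,t_j)$ define:

- $\ell$, the isometric inclusion of each summand in the next, so that $\ell^*$ averages over the last state;
- $\rho$, multiplication by $1$ if the last state is a TF module and by $\sqrt\alpha$ otherwise;
- $\mathsf E_t$, multiplication by the indicator that the last state is $t$.

Set $\mathsf H=\ell\rho+\rho\ell^*$, and let $\Omega_t$ be the normalized indicator of $t_0=t$ in the zeroth summand.

Let $H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$, and let $E_t$ be the coordinate projection onto module $t$. For a fixed noncommutative polynomial $p$ in $H$ and the $E_t$, let $\mathsf p$ be the same polynomial in $\mathsf H$ and the $\mathsf E_t$. We use the known facts
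$$\frac{\operatorname{tr}(E_tp)}{\operatorname{tr}E_t}=\langle\Omega_t,\mathsf p\Omega_t\rangle+o(1),\qquad\|p\|_{op}\le\|\mathsf p\|_{op}+o(1). \tag{6}$$
The first is the operator-valued semicircle law, written in its Fock representation [19]. For the second, $H$ is a linear combination of blocks $E_tGE_{t'}$ of a GOE matrix $G$. Strong asymptotic freeness of GOE and deterministic matrices ([10, Sec. 4.2], following [14]) says that $\|p\|_{op}$ converges to $\lim_r\tau((p^*p)^r)^{1/2r}$, where $\tau$ is the limiting normalized trace. This limit is at most $\|\mathsf p\|_{op}$. By uniform approximation, (6) extends to expressions containing continuous functions of $H$.

Let $\nu$ be the Marchenko–Pastur law of singular values. It has density $\sqrt{(s_+^2-s^2)(s^2-s_-^2)}/(\pi\alpha s)$ on $[s_-,s_+]$, where $s_\pm=1\pm\sqrt\alpha$. Its decreasing quantile function $q$ satisfies
$$|u-u'|\lesssim|q(u)-q(u')|\lesssim|u-u'|^{2/3}. \tag{7}$$
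A *window* is a set $I=\{j:un<j\le u'n\}$ with fixed $0\le u<u'\le1$. Its *width* is $u'-u$. We write $U_I,V_I$ for the corresponding columns.

**Lemma 5.** *Fix $K$, scores $x,y$, and a partition of $[n]$ into windows of width at most $2/K$. Then:*

*(a) $\max_j|s_j-q(j/n)|=o(1)$.*

*(b) $\operatorname{tr}(U_I^TD_xU_I)=o(n)$ for each window.*

*(c) If $\delta>0$, then w.h.p. $\|U_I^T(g\circ W)V_I\|_{op}\lesssim\delta K^{-1/2}$ for each window.*

*(d) Uniformly over $X$ in the span of the matrices $U_IV_I^T$,*
$$\langle X,D_xXD_y\rangle\le(\delta^3+o(1))\|X\|^2+(\delta-\delta^3)\langle X,W\rangle^2/n .$$

*Proof.* Let $\xi\in\ker\ell^*$ be a unit vector supported on paths that end in a TF module. The vectors $\ell^j\xi$ are orthonormal, and $\mathsf H$ acts on them as the Jacobi matrix with off-diagonal entries $1,\sqrt\alpha,1,\sqrt\alpha,\dots$. For paths that end in a gene module, the entries are $\sqrt\alpha,1,\sqrt\alpha,\dots$. Neither matrix depends on $S$. Applying (6) to $S\equiv1$ and $\xi=\Omega_t$ identifies the spectral law of $|\mathsf H|$ at $\xi$. It is $\nu$ in the first case, and $\alpha\nu$ plus an atom at $0$ in the second. Since $|\mathsf H|$ preserves the side of the last state,
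$$\|\mathbf 1_J(|\mathsf H|)\xi\|\le\sqrt{\nu(J)}\,\|\xi\|\quad\text{for all }\xi\in\ker\ell^*\text{ and intervals }J\subset(0,\infty). \tag{8}$$

(a) By (6), the empirical law of the $s_j$ converges to $\nu$. On paths ending in a TF module, $\mathsf H=\ell+\sqrt\alpha\,\ell^*$, so $s_-\|\xi\|\le\|\mathsf H\xi\|\le s_+\|\xi\|$ there. Applying the norm bound in (6) to the TF block of $H^2-1-\alpha$ excludes singular values at a fixed distance from $[s_-,s_+]$. Continuity of $q$ gives (a).

(b) For an even polynomial $f$, (6) gives $\operatorname{tr}(D_xUf(\Sigma)U^T)/n\to k^{-1}\sum_tx_t\int f\,d\nu=0$. Approximate the indicator of the quantile interval of $I$ in $L^2(\nu)$ and use (a).

(c) The symmetric dilation of $g\circ W$ corresponds to $\mathsf L_g+\mathsf L_g^*$. Here $\mathsf L_g$ is $\ell\rho$ followed by multiplication by the value of $g$ on the last step. Regularity gives
$$\frac1k\sum_{t'}S_{tt'}\Big(\frac1{S_{tt'}}-1\Big)=0,$$
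and likewise for columns. Hence $\ell^*\mathsf L_g=0$.

Choose a continuous $f$ with values in $[0,1]$ that equals $1$ near the quantile interval of $I$ and is supported in an interval $J\subset(0,\infty)$ with $\nu(J)\le3/K$. By (8), $\|f(|\mathsf H|)\mathsf L_g\|_{op}\lesssim\delta K^{-1/2}$. The same bound therefore holds for $f(|\mathsf H|)(\mathsf L_g+\mathsf L_g^*)f(|\mathsf H|)$. Now apply (6) and (a).

(d) Let $f$ be an odd polynomial and $X=Uf(\Sigma)V^T$, which is the upper right block of $f(H)$. For a TF module $t$, we have $f(\mathsf H)\Omega_t=\sum_{j\text{ odd}}c_j\ell^j\Omega_t$ with coefficients independent of $t$. By (6),
$$\frac{\|X\|^2}n\to\sum_jc_j^2,\qquad\frac{\langle X,W\rangle}n\to c_1,\qquad\frac{\langle X,D_xXD_y\rangle}n\to\sum_jc_j^2\,\mathbb E\big[x_{t_0}y_{t_j}\mid t_0\text{ is a TF module}\big].$$
Each step of the chain contracts mean-zero functions by $\delta$. The last limit is therefore at most
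$$\sum_{j\text{ odd}}c_j^2\delta^j\le\delta^3\sum_jc_j^2+(\delta-\delta^3)c_1^2 .$$
Odd polynomials are dense in $L^2(\nu)$, so by (a) the inequality passes to step functions. It is uniform on their span because the number of windows is fixed. ∎

## B Rotations within spectral windows

Let $\mathcal G=\prod_ISO(I)$ for a partition into intervals $I$ of size at least $b\ge5$. We use concentration of Haar measure [17, Ch. 5]: if $f$ is smooth and $\|\nabla f\|\le L$ in the Frobenius metric, then
$$\mathbb E_{\rm Haar}\exp(f-\mathbb E_{\rm Haar}f)\le\exp(c_0L^2/b) \tag{9}$$
for a universal $c_0$.

Put $\phi(\zeta)=\zeta\log(e+1/\zeta)$. This function is increasing, and $\phi(u\zeta)\le u\phi(\zeta)$ for $u\ge1$. A matrix has *bandwidth* $w$ if $Z_{jl}=0$ whenever $|j-l|>w$.

**Lemma 6.** *Partition $[n]$ into at most $K$ intervals of size at least $b\ge5$. Let $A,B$ be symmetric $n\times n$ matrices of operator norm at most $\sqrt k$. Let $R\in\mathcal G$ have Haar density proportional to $e^\Psi$, where $\Psi$ is smooth and*
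$$|\Psi(R)-\Psi(R')|\le\lambda b\,\|R-R'\|_* . \tag{10}$$
*For block-diagonal $Z,Z'$, let $F(Z,Z')=\langle RZR^T,A\,RZ'R^TB\rangle$, and let $\bar F(Z,Z')$ be its Haar mean. Let $w$ be an integer with $w\ge K+n/w$. With probability $1-O(e^{-w})$, all block-diagonal $Z,Z'$ of bandwidth $w$ satisfy*
$$|F(Z,Z')-\bar F(Z,Z')|\lesssim\phi\big(\sqrt{w/b}+\lambda\big)\|Z\|\|Z'\| .$$

*Proof.* Put $\zeta=\sqrt{w/b}+\lambda$. Cut each interval into consecutive cells of size $w$, the last possibly shorter. There are at most $w$ cells. Each matrix under consideration is an orthogonal sum of three matrices, supported on the diagonal, superdiagonal and subdiagonal of cells. It suffices to fix one such pattern for $Z$ and one for $Z'$.

Within a pattern, singular value decompositions can be taken cell by cell. Let $\mathcal X_r$ be the set of matrices with the relevant pattern, rank at most $r$, and operator norm at most $r^{-1/2}$. As $F$ is symmetric, we consider $Z\in\mathcal X_r$ and $Z'\in\mathcal X_{r'}$ with $r\le r'$.

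*Step 1: a fixed pair.* Each term in the derivative of $F$ along $\Omega$ is the trace of a product of $\Omega$, $Z^T$, $Z'$, $A$, $B$ and rotations. Hence $\|\nabla F\|\le4k\|Z\|\|Z'\|_{op}\le4k/\sqrt{r'}$.

Let $\mathcal V$ be the sum of the row and column spaces of $Z$ and $Z'$. It splits over the intervals and has dimension at most $4r'$. Let $\mathcal G_{\mathcal V}\subset\mathcal G$ be the subgroup fixing $\mathcal V$ pointwise. Then $F$ is invariant under right multiplication by $\mathcal G_{\mathcal V}$. In computing its law, we may thus replace $\Psi$ by
$$\psi(R)=\log\int_{\mathcal G_{\mathcal V}}e^{\Psi(RR')}\,dR' .$$
This function also satisfies (10).

Its derivative in the direction $R\Omega$ is unchanged if we subtract from $\Omega$ its compression to $\mathcal V^\perp$. What remains has rank at most $8r'$ and Frobenius norm at most $\|\Omega\|$. Therefore $\|\nabla\psi\|\le\lambda b\sqrt{8r'}$.

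Apply (9) to $uF+\psi$, and Jensen's inequality to the normalizing constant. This gives
$$\mathbb E\,e^{u(F-\bar F)}\le\exp\big(c_1(u^2/r'+\lambda^2b^2r')/b\big)$$
with $c_1=c_1(k)$. Taking $u=\pm br'\zeta$ and using $b\zeta^2\ge w$,
$$\mathbb P\big(|F-\bar F|>(2c_1+17)\zeta\big)\le2e^{-17wr'}. \tag{11}$$

*Step 2: fixed ranks.* There are at most $(r+1)^w$ ways to distribute the rank among the cells. A cell block of rank $r_l$ is $r^{-1/2}$ times a product of two contractions, each with at most $wr_l$ entries. Volumetric $1/16$-nets for these factors give an $r^{-1/2}/8$-net of $\mathcal X_r$ in operator norm, of size at most $(r+1)^w33^{2wr}\le e^{8wr}$.

The difference between a matrix and its net point has rank at most $2r$. It therefore equals $(Z_1+Z_2)/8$ with $Z_1,Z_2\in\mathcal X_r$. By bilinearity, the supremum of $|F-\bar F|$ over $\mathcal X_r\times\mathcal X_{r'}$ is at most twice its maximum over the nets. By (11) and a union bound, with probability $1-O(e^{-w})$ this supremum is $\lesssim\zeta$ for all powers of two $r\le r'$.

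For every $R$ we also have $|F(Z,Z')|\le k\|Z\|_*\|Z'\|_{op}\le k\sqrt{r/r'}$. The same bound holds for $\bar F$.

*Step 3: all ranks.* Group the singular values of a general $Z$ according to their indices in $[2^j,2^{j+1})$. This gives $Z=\sum_j\xi_jZ_j$ with $Z_j\in\mathcal X_{2^j}$ and $\sum_j\xi_j^2\le2\|Z\|^2$. Decompose $Z'$ likewise. Then
$$|F-\bar F|\lesssim\sum_{j,j'}\xi_j\xi'_{j'}\min\big(\zeta,2^{-|j-j'|/2}\big)\lesssim\phi(\zeta)\|Z\|\|Z'\|$$
by Young's convolution inequality. ∎

Now put $\mathcal B(Z,Z')=\langle UZV^T,D_xUZ'V^TD_y\rangle$. Given a partition into windows, let $\Pi$ be the orthogonal projection onto the matrices that are a multiple of the identity on each window and zero elsewhere.

**Lemma 7.** *Let $\delta>0$. Fix $K$, $\omega>0$, and a partition into windows of width between $1/K$ and $2/K$. W.h.p., all block-diagonal $Z,Z'$ of bandwidth $\omega n$ satisfy*
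$$|\mathcal B(Z,Z')-\mathcal B(\Pi Z,\Pi Z')|\lesssim\phi\big(\sqrt{\omega K}+\delta K^{-1/6}\big)\|Z\|\|Z'\| .$$

*Proof.* Under $\mathbb Q$, we can generate the network as $W_R=U_0R\Sigma R^TV_0^T$. Here $U_0$ and $V_0$ are uniform, $R$ is Haar on $\mathcal G$, and all four factors are independent. Reweight this joint law by (5). Then $W=W_R$ has the required law, with $U=U_0R$ and $V=V_0R$. Given $(U_0,\Sigma,V_0)$, the rotation $R$ has density proportional to $e^\Psi$, where
$$\Psi(R)=-\tfrac m2\langle W_R,g\circ W_R\rangle .$$
Moreover $\mathcal B=F$, with $A=U_0^TD_xU_0$ and $B=V_0^TD_yV_0$.

We verify (10). By Lemma 5(a) and (7), w.h.p. the singular values vary by $\lesssim K^{-2/3}$ within each window. Subtracting a constant from $\Sigma$ on each window does not change $R'\Sigma R'^T-R''\Sigma R''^T$ for $R',R''\in\mathcal G$. This difference is block diagonal. Its operator norm is thus $\lesssim K^{-2/3}$, and its nuclear norm is $\lesssim K^{-2/3}\|R'-R''\|_*$.

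By Lemma 5(c), the diagonal blocks of $U_0^T(g\circ W_{R'})V_0$ have operator norm $\lesssim\delta K^{-1/2}$ when $R'=R$. Since $\|g\circ(W_{R'}-W_R)\|_{op}\lesssim\delta K^{-2/3}$, this bound holds for all $R'\in\mathcal G$. The resulting event depends only on $(U_0,\Sigma,V_0)$. On it,
$$|\Psi(R')-\Psi(R'')|=\tfrac m2\big|\langle W_{R'}-W_{R''},\,g\circ(W_{R'}+W_{R''})\rangle\big|\lesssim m\,\delta K^{-7/6}\|R'-R''\|_* .$$
So (10) holds with $b=\lfloor n/(2K)\rfloor$ and $\lambda\lesssim\delta K^{-1/6}$. Lemma 6 applies conditionally, with $w=\lceil\omega n\rceil$.

It remains to compute $\bar F$. Under conjugation by $\mathcal G$, the block-diagonal matrices split into the range of $\Pi$ and, for each window, its traceless symmetric and its antisymmetric matrices. The latter components are irreducible, nontrivial and pairwise inequivalent. By Schur's lemma they are mutually orthogonal for $\bar F$, and $\bar F$ is a scalar multiple of the inner product on each.

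That scalar is the normalized trace of $Z\mapsto A_IZB_I$ on the component, where $A_I,B_I$ are the diagonal blocks. On symmetric and antisymmetric matrices the traces are $(\operatorname{tr}A_I\operatorname{tr}B_I\pm\operatorname{tr}A_IB_I)/2$. Hence the scalar is $\operatorname{tr}A_I\operatorname{tr}B_I/|I|^2+O(1/|I|)$, which is $o(1)$ by Lemma 5(b). On the range of $\Pi$, $F$ does not depend on $R$. Thus $\bar F(Z,Z')=\mathcal B(\Pi Z,\Pi Z')+o(1)\|Z\|\|Z'\|$. ∎

## C Proof of Proposition 2

Write $\mathcal LX=WW^TX-XW^TW$. Inequality (4) only becomes weaker when $\eta$ decreases.

**Gaussian entries.** For a large constant $a$, set
$$L=\lceil a\log(2/\delta)\rceil,\qquad K=L^6,\qquad T=\lceil L/\delta\rceil^2,\qquad\eta_0=1/(KT).$$
Normalize $X$ so that $\|X\|^2+\eta_0^{-2}\|\mathcal LX\|^2=1$. Write $X=UZV^T+X_\perp$ with $X_\perp V=0$. Then
$$\|\mathcal LX\|^2=\sum_{j,l}(s_j^2-s_l^2)^2Z_{jl}^2+\|WW^TX_\perp\|^2 .$$
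By Lemma 5(a) and (7), w.h.p. $s_n\gtrsim1$, and $|s_j^2-s_l^2|\gtrsim|j-l|/n$ whenever $|j-l|\ge\eta_0n$. Consequently
$$\|X_\perp\|\lesssim\eta_0,\qquad\sum_{j,l}Z_{jl}^2\Big(1+\frac{|j-l|}{\eta_0n}\Big)^2\lesssim1. \tag{12}$$

For $\tau=0,\dots,T-1$, consider the partition with cuts at $n(h/K+\tau\eta_0)$, $h=1,\dots,K-2$. Its windows have width between $1/K$ and $2/K$. W.h.p., Lemmas 5 and 7 hold for all these partitions and all of the finitely many bandwidths used below.

The cuts are distinct multiples of $\eta_0n$. A pair $(j,l)$ is therefore separated in at most $1+|j-l|/(\eta_0n)$ of the partitions. Averaging and using (12), we find a partition for which the block-diagonal part $Z^\circ$ of $Z$ satisfies $\|Z-Z^\circ\|\lesssim T^{-1/2}$.

Split $Z^\circ=\sum_{h\ge0}Z_h$. The matrix $Z_0$ contains the entries with $|j-l|\le\eta_0n$, and $Z_h$ contains those with $2^{h-1}<|j-l|/(\eta_0n)\le2^h$. By (12), $\|Z_h\|\lesssim2^{-h}$. Since $\sqrt{\eta_0K}+\delta K^{-1/6}\le2\delta/L$, Lemma 7 yields
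$$|\mathcal B(Z^\circ,Z^\circ)-\mathcal B(\Pi Z,\Pi Z)|\lesssim\sum_{h,h'}2^{-h-h'}2^{\max(h,h')/2}\phi(2\delta/L)\lesssim\phi(2\delta/L).$$

Lemma 5(d) gives
$$\mathcal B(\Pi Z,\Pi Z)\le\delta^3\|X\|^2+(\delta-\delta^3)\langle\Pi Z,\Sigma\rangle^2/n+o(1).$$
Also $|\langle\Pi Z,\Sigma\rangle-\langle X,W\rangle|\le\|\Pi\Sigma-\Sigma\|\lesssim\sqrt nK^{-2/3}$. Collecting the errors,
$$\langle X,D_xXD_y\rangle-\delta^3\|X\|^2-\frac{\delta-\delta^3}n\langle X,W\rangle^2\lesssim\eta_0+T^{-1/2}+\delta K^{-2/3}+\phi(2\delta/L)\lesssim\delta\Big(\frac{\log L}L+\frac1a\Big).$$
For $a$ large, depending only on $\epsilon,\alpha,\beta,k$, the left side is at most $\epsilon\delta$. Finally, $\eta_0\ge c\delta^2/\log^8(2/\delta)$ with $c$ depending only on $a$. This proves (4).

For the second statement, choose orthonormal bases of the ranges of $Q$ and $Q'$ module by module. In these bases $QWQ'$ is a Gaussian network of size $(n-k)\times(m-k)$ with the same profile, multiplied by $\sqrt{(m-k)/m}$. The matrices $D_x,D_y$ keep their form. The change of normalization alters (4) by $o(1)\|X\|^2$, which is absorbed by starting from $\epsilon/2$.

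**Bounded entries.** We use the spectrum universality theorem of [4]. Let $M=M_0+\sum_eM_e$ be a self-adjoint $d\times d$ matrix, where $M_0$ is deterministic and the $M_e$ are independent, self-adjoint and centered, with $\|M_e\|_{op}\le r$. Let $M^G$ be the Gaussian matrix with the same mean and covariance. Put
$$v^2=\Big\|\sum_e\mathbb EM_e^2\Big\|_{op},\qquad v_*^2=\sup_{\|\xi\|=\|\xi'\|=1}\sum_e\mathbb E|\langle\xi,M_e\xi'\rangle|^2 .$$
With probability at least $1-de^{-u}$, the Hausdorff distance between the spectra of $M$ and $M^G$ is at most a universal constant times
$$v_*u^{1/2}+r^{1/3}v^{2/3}u^{2/3}+ru. \tag{13}$$
Applied to $H$, this shows that $\|W\|_{op}\le3$ w.h.p.

Embed $X$ as the upper right block of an $(n+m)\times(n+m)$ matrix, and let $\mathcal P$ be the projection onto this block. Let $\mathcal H_l,\mathcal H_r$ be left and right multiplication by $H$, and let $\mathcal JX=\operatorname{tr}(X)I/n$. On the range of $\mathcal P$,
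$$\mathcal LX=(\mathcal H_l^2-\mathcal H_r^2)X,\qquad\langle X,W\rangle W/n=\mathcal P\mathcal H_l\mathcal J\mathcal H_lX .$$
Thus (4) states that $p\succeq0$, where $p$ is a fixed self-adjoint polynomial in $\mathcal H_l$, $\mathcal H_r$ and deterministic self-adjoint operators of bounded norm. The same is true for $QWQ'$, after including multiplication by $\operatorname{diag}(Q,Q')$ among the deterministic operators.

By self-adjoint linearization [1, 3], we can write $p=-\mathsf u^*\mathsf q^{-1}\mathsf u$. Here $\mathsf u$ and $\mathsf q=\mathsf q^*$ are matrices with entries of degree at most one, and $\mathsf q^{-1}$ has polynomial entries. For real $z$, set
$$M(z)=\begin{pmatrix}-z&\mathsf u^*\\\mathsf u&\mathsf q\end{pmatrix}.$$
Its Schur complement is $p-z$. When $\|W\|_{op}\le3$, it follows that
$$\|(p-z)^{-1}\|_{op}\le\|M(z)^{-1}\|_{op}\le c_2\big(1+\|(p-z)^{-1}\|_{op}\big), \tag{14}$$
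with $c_2$ independent of $n$.

The matrix $M(z)$ is affine in $W$ and has dimension $O(n^2)$. Its summand for the entry $(i,a)$ is $W_{ia}$ times a sum of left and right multiplication by $e_ie_a^T+e_ae_i^T$, each tensored with a fixed matrix. Hence $r=o(\log^{-2}n)$ and $v=O(1)$. For matrices $\xi,\xi'$ of unit Frobenius norm,
$$\sum_{i,a}\big|\langle\xi,(e_ie_a^T+e_ae_i^T)\xi'\rangle\big|^2\le2\|\xi'\xi^*\|^2\le2,$$
and likewise for right multiplication. So $v_*=O(m^{-1/2})$, and (13) tends to zero for $u=3\log n$.

For Gaussian entries, $p\succeq0$ w.h.p. By (14), for each fixed $z\le-\epsilon\delta$ the spectrum of $M^G(z)$ then avoids a neighborhood of $0$ whose size is independent of $n$ and $z$. By (13), the spectrum of $M(z)$ avoids half of that neighborhood. By (14) again, the spectrum of $p$ for bounded entries avoids an interval of fixed length around $z$.

As $\|p\|_{op}=O(1)$, finitely many such $z$ show that $p\succeq-\epsilon\delta$ w.h.p. This gives (4) with $2\epsilon$ in place of $\epsilon$, and renaming $\epsilon$ completes the proof. ∎

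## D Proofs of the theorems

**Proof of Theorem 1.** By Chebyshev's inequality, $\|W\|^2/n\to1$ and $\langle W,D_xWD_y\rangle/n\to\delta$. Let
$$\Phi(X)=\langle X,D_xXD_y\rangle-\kappa\|PX-XC\|^2,$$
which $\widehat W$ maximizes on the sphere $\|X\|^2=n$. By (1), $\|PX-XC-\mathcal LX\|\le2\eta\|X\|$. Since $\mathcal LW=0$, testing with $\sqrt n\,W/\|W\|$ gives
$$\Phi(\widehat W)/n\ge\delta-8\epsilon\delta-o(1).$$
On the other hand, $\|\mathcal LX\|^2\le2\|PX-XC\|^2+8\eta^2\|X\|^2$, so (4) gives
$$\Phi(\widehat W)/n\le\delta^3+(\delta-\delta^3)\langle\widehat W,W\rangle^2/n^2+9\epsilon\delta .$$
As $1-\delta^2\ge\beta$, these imply $1-\langle\widehat W,W\rangle^2/n^2\le17\epsilon/\beta+o(1)$. Hence $\min_\pm\|\widehat W\pm W\|^2/n\le34\epsilon/\beta+o(1)$. All the events used depend only on $W$. ∎

The upper bound in this proof holds for any fixed pair of scores. We may therefore minimize (2) also over a fixed finite list of pairs that contains an optimal one. Solving (2) up to an additive $o(n)$ suffices. The proof also applies to $QWQ'$ with $X=QXQ'$, because $\|W-QWQ'\|=O(1)$.

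**Proof of Theorem 3.** Constants in this proof may depend on $\Theta$ and $\alpha$. Let $v$ be the mean of $\Theta_{tt'}(1-\Theta_{tt'})$. Then $W=(Y-\mathbb EY)/\sqrt{vm}$ has a regular profile with $\delta>0$ and entries of size $O(m^{-1/2})$.

Let $F\in\mathbb R^{n\times k}$ and $F'\in\mathbb R^{m\times k}$ contain the normalized module indicators. Put $\Lambda=\Theta/(k\sqrt v)$ and $Z=W+N_p/\sqrt{vm}$, and divide $P$ and $C$ by $vm$. Then
$$P=nF\Lambda\Lambda^TF^T+\sqrt n\,\big(ZF'\Lambda^TF^T+F\Lambda F'^TZ^T\big)+ZZ^T+O(\sigma), \tag{15}$$
where the error is in operator norm and $\|Z\|_{op}=O(1)$.

*Finding the modules.* Hoeffding's inequality gives $\max_i\|e_i^TWF'\|=o(1)$. By (15), every row $i$ of $P/\sqrt n$ is therefore within $O(\sigma)+o(1)$ of $\sqrt k\,e_{t(i)}^T\Lambda\Lambda^TF^T$. These $k$ centers are separated by a constant, since $\Lambda$ is invertible. For small $\sigma$, thresholding the distances between rows recovers the TF modules exactly, up to their names. The same argument for $C$ recovers the gene modules. In particular, we know $Q=I-FF^T$ and $Q'=I-F'F'^T$.

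*Removing the mean.* Compute
$$\widetilde P=Q\big[P-PF(F^TPF)^{-1}F^TP\big]Q,$$
which does not depend on the names of the modules. By (15),
$$F^TPF=n\Lambda\Lambda^T+O(\sqrt n),\qquad QPF=\sqrt n\,QZF'\Lambda^T+O(1).$$
Therefore, in operator norm,
$$\widetilde P=QZQ'Z^TQ+O(\sigma)+o(1)=(QWQ')(QWQ')^T+O(\sigma)+o(1).$$
The analogous matrix $\widetilde C$ approximates $(QWQ')^T(QWQ')$ with the same accuracy.

*Estimating the links.* Choose $\eta,\kappa$ as in Theorem 1 for an accuracy $\epsilon_0$, and take $\sigma$ small relative to $\eta$. Minimize (2), with inputs $\widetilde P,\widetilde C$, over $X=QXQ'$ and over all $(k!)^2$ relabelings of an optimal pair of scores. By the remarks after the proof of Theorem 1, $\min_\pm\|\widehat W\pm W\|^2=O(\epsilon_0n)$.

Every entry of $W$ has absolute value at least a constant times $m^{-1/2}$, and $W_{ia}>0$ exactly when $Y_{ia}=1$. So the matrix $(\mathbf 1\{\widehat W_{ia}>0\})$ or its complement differs from $Y$ in $O(\epsilon_0nm)$ entries. Return the one whose density is closer to the mean entry of $\Theta$. Since that mean is not $1/2$, this is the correct choice when $\epsilon_0$ is small. ∎

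**Proof of Theorem 4.** By conditioning, we may assume that the estimator is deterministic. Fix $\theta>0$. Group the indices $j$ by the rounded value of $s_j^2$, and call a group large if it has at least $\theta\sigma n$ elements. Let $W_1$ be the part of the singular value decomposition of $W$ in the large groups, and put
$$\xi=\frac{\langle\widehat W,W_1\rangle}{\|\widehat W\|\|W\|_{op}} .$$

Under $\mathbb Q$ and given $\Sigma$, we can write $U=U_0R$. Here $R$ is Haar on the product of $SO(I)$ over the large groups and is independent of $(U_0,V)$. The data $P,C$ do not depend on $R$. Thus $\xi$ is a centered, $1$-Lipschitz linear function of $R$. By (9), $\mathbb E_{\mathbb Q}\exp(c_3\theta\sigma n\xi^2)\le2$ for a universal $c_3>0$ and large $n$.

The relative entropy of the true law with respect to $\mathbb Q$ is
$$\tfrac12\sum_{i,a}\big(S_{t(i)t(a)}-1-\log S_{t(i)t(a)}\big)\lesssim\delta^2n^2 .$$
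The Donsker–Varadhan inequality therefore gives
$$\mathbb E\,\xi^2\lesssim\frac{\delta^2n^2+1}{\theta\sigma n}.$$

W.h.p., $\|W\|_{op}\le3$ and $\|W\|^2\ge n/2$. There are then at most $10/\sigma$ groups, so $\|W-W_1\|^2\le90\theta n$. On this event, the squared correlation of $\widehat W$ with $W$ is $\lesssim\xi^2/n+\theta$. Its expectation thus has limit superior $\lesssim\delta^2/(\theta\sigma)+\theta$. Take $\theta=\delta/\sqrt\sigma$ if $\delta>0$, and let $\theta\to0$ if $\delta=0$. ∎
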